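# Transformed Density Rejection with Secants and a Count of Inflection Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection obtains hat and squeeze from linear bounds for a transformed density. The method of Hörmann and Leydold handles intervals with at most one inflection point and evaluates the first derivative at every construction point. We show that on such a bounded interval the slopes at the two end points are the only derivatives needed. More generally, for any upper bound $k$ on the number of inflection points we determine the best hat and squeeze that function values, with or without the end slopes, permit. For a positive, continuously differentiable density on a bounded interval they become tight under refinement if $k$ is the true number, or if $k$ is one too large and the end slopes are known. If $k$ is at least two too large, no finite number of values and derivatives guarantees a finite ratio $\rho$ of the areas below hat and squeeze. In the two feasible cases, and for twice continuously differentiable densities, we reach $\rho=1+(C+o(1))N^{-2}$ with $N$ evaluations and an explicit constant $C$. No guaranteed hat and squeeze have a smaller constant, even if derivatives may be evaluated and the inflection points are known.

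**Key words:** non-uniform random variate generation, black-box algorithm, transformed density rejection, inflection points, optimal construction points

## 1 Introduction

Acceptance-rejection sampling from a possibly unnormalized density $f$ needs a *hat* $h$ and a *squeeze* $s$ with $0\le s\le f\le h$. One draws $X$ with density proportional to $h$ and a uniform random number $U$, and accepts $X$ if $Uh(X)\le f(X)$. The density has to be evaluated only when $Uh(X)>s(X)$. The quality of the pair is thus measured by
$$\rho=A_h/A_s,\qquad A_h=\int h,\quad A_s=\int s .$$
A black-box algorithm has to find such a pair from finitely many evaluations of $f$ and some knowledge of its shape.

Gilks and Wild [8] bound a concave log-density by tangents and secants. Gilks [7] replaces the tangents by extended secants. Hörmann [10] allows other transformations $T$ for which $\tilde f=T\circ f$ is concave. Evans and Swartz [6] admit convex parts but need the inflection points of $\tilde f$, and Görür and Teh [9] need a decomposition into a concave and a convex summand.

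Botts [2] and Botts, Hörmann and Leydold [3] ask only for a partition into intervals with at most one inflection point. The algorithm in [3] evaluates $\tilde f$, $\tilde f'$ and $\tilde f''$. Hörmann and Leydold [11] remove the second derivative. Their main theorem classifies an interval by means of $\tilde f$ and $\tilde f'$ at three points, and each later split takes two more values of $\tilde f'$.

In this contribution we replace the classification by a count of sign changes. For positive continuous densities on a bounded interval this gives the following results.

- For any bound $k$ on the number of inflection points we find the best hat and squeeze that the function values and the optional end slopes allow (Theorem 1).
- For $k=1$, the case treated in [11], the two end slopes replace all other derivatives. For continuously differentiable densities any number of inflection points can be handled without a partition, provided that $k$ is exact, or is one too large and the end slopes are given (Theorem 2).
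- A larger excess cannot be tolerated, and with an excess of one the slope at a convex end is indispensable (Theorem 3).
- For twice continuously differentiable densities we determine the smallest possible constant in $\rho-1\sim CN^{-2}$, where each value and each derivative counts as one of $N$ evaluations. It is attained with function values and at most two slopes. Bounds built from a value and a derivative at every construction point have at least twice this constant (Theorems 4 and 5).

Several ingredients are known. Bounds from function values for convex functions are studied in [7, 16], and for higher-order convex functions in [14]. Rote [15] proves the order $N^{-2}$ for sandwich approximation of convex functions. Sign changes of second differences serve as a shape constraint in data fitting [4], and Lemma 1(a) below is an instance of variation diminishing [12]. The cube-root rule for placing points goes back to polygonal approximation [13], and asymptotically optimal points for tangent-based rejection are derived in [5]. Hiding a bump between evaluation points is a standard device for lower bounds; see [1] for its use in rejection sampling.

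Section 2 recalls the result of [11] and states our conditions. Section 3 derives the bounds and shows when they are finite. Section 4 presents the algorithm and proves its optimality, and Section 5 lists some applications.

## 2 Transformed Densities with Several Inflection Points

Let $T$ be one of the transformations $T_0(x)=\log x$ or $T_c(x)=\operatorname{sgn}(c)\,x^c$, $c\neq0$. Its range is an open interval. We put $T^{-1}=0$ below this interval and $T^{-1}=\infty$ above it. A tilde marks functions in the transformed scale. If $\tilde h$ is piecewise linear and $h=T^{-1}\circ\tilde h$ is integrable, then areas have closed forms and the hat distribution can be sampled by inversion [11, Sect. 2].

In [11] the function $\tilde f$ is piecewise twice continuously differentiable, and each bounded interval of a given partition splits into at most one convex and one concave part. Theorems 2 and 3 of that paper use $\tilde f'$ to decide which of the two end tangents and the secant are upper and lower bounds.

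We use the following classes. A continuous function $g$ on a compact interval belongs to $\mathcal K_k$ if the interval can be cut into at most $k+1$ closed intervals of positive length, called *pieces*, on which $g$ is alternately convex and concave. A linear function counts as either. The least such $k$ is the *number of inflection points* $v(g)$. Our first condition is always assumed, while the second is optional.

- **(C1)** The density $f$ is positive and continuous on $[a,b]$, and we are given $k$ with $\tilde f\in\mathcal K_k$. We write $v=v(\tilde f)$.
- **(C2)** We are given finite *end slopes* such that $\tilde f$, continued linearly with these slopes to $[a-1,b+1]$, still belongs to $\mathcal K_k$.

The one-sided derivatives at $a$ and $b$ satisfy (C2) whenever they are finite, because continuation by a tangent preserves convexity and concavity. Each bounded interval of the partition in [11] therefore satisfies (C1) and (C2) with $k=1$.

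Let $a=x_0<\dots<x_n=b$ be construction points. We call $[x_{i-1},x_i]$ the $i$-th *cell*, and the largest cell length $\Delta$ the *mesh*. Under (C2) we add the points $x_{-1}=a-1$ and $x_{n+1}=b+1$, which cost no evaluation of $\tilde f$. Let $\tilde r_i$ be the secant line through $x_{i-1}$ and $x_i$, let $R_i$ be its slope, and put
$$d_i=R_{i+1}-R_i .$$
Without (C2) the objects $\tilde r_0$, $\tilde r_{n+1}$, $d_0$ and $d_n$ do not exist, and terms containing them are omitted. Finally, $S(\cdot)$ denotes the number of sign changes of a finite sequence, zeros being ignored.

**Remark 1** On an unbounded interval $[b,\infty)$, [11] requires $\tilde f$ to be concave and strictly decreasing. The secant through two points $b\le b'<b''$ then gives a hat to the right of $b''$, as in [7], and this hat is integrable for $-1<c\le0$. The interval $[b,b'']$ is covered by $k=0$. So such tails need no derivative. All theorems below concern bounded intervals.

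## 3 Determine Hat and Squeeze from Function Values

We first collect three facts about sign changes.

**Lemma 1** *Let the differences $d_j$ be formed from the values of a function $g$ at finitely many increasing points.*

*(a) If $g\in\mathcal K_k$, then $S((d_j)_j)\le k$.*

*(b) If $S((d_j)_j)\le k$, then the interpolating polygon belongs to $\mathcal K_k$.*

*(c) Inserting three consecutive terms of strictly alternating sign anywhere into a sequence raises $S$ by at least two. Inserting two such terms at one end raises $S$ by at least one.*

*Proof* (a) Suppose that there are $k+1$ sign changes. Then some $k+3$ of the slopes, taken in order, go strictly up and down in turn. Since $g$ is absolutely continuous, each slope is the mean of $g'$ over its cell. In each of these cells choose an interior point $\xi$ that is not an end of a piece, with $g'(\xi)$ at least the slope at a peak and at most the slope at a valley.

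The $k+3$ values $g'(\xi)$ again go strictly up and down in turn. Between two points with a rise there must be part of a convex piece, and between two points with a fall there must be part of a concave piece. This requires $k+2$ different pieces, a contradiction.

(b) At each sign change, cut the polygon at the midpoint of a cell between the two corners concerned.

(c) Let the triple stand between two nonzero terms, ignoring zeros. If these have equal signs, the number of changes between them goes from $0$ to at least $2$. If they have opposite signs, it goes from $1$ to an odd number that is at least $2$. In all other cases no old change is lost, and the changes inside the inserted block are added. □

### 3.1 Best Bounds

For $x\in(x_{i-1},x_i)$ and real $y$ we replace $d_{i-1},d_i$ by three new terms and put
$$S(x,y)=S\bigl(\dots,d_{i-2},\;y-\tilde r_{i-1}(x),\;\tilde r_i(x)-y,\;y-\tilde r_{i+1}(x),\;d_{i+1},\dots\bigr). \tag{1}$$
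Define
$$Y(x)=\{y:S(x,y)\le k\},\qquad \tilde s(x)=\inf Y(x),\qquad \tilde h(x)=\sup Y(x). \tag{2}$$
At the construction points both bounds are set equal to $\tilde f$.

**Theorem 1** *Assume (C1), and possibly (C2).*

*(a) $\tilde s\le\tilde f\le\tilde h$.*

*(b) $T^{-1}(\tilde h(x))$ is the supremum, and $T^{-1}(\tilde s(x))$ the infimum, of the values at $x$ of all densities that satisfy the same conditions with the same data.*

*(c) Split the $i$-th cell at the crossing point of $\tilde r_{i-1}$ and $\tilde r_{i+1}$, if there is one. In the interior of each part, each of $\tilde h$ and $\tilde s$ is infinite or equals one of $\tilde r_{i-1},\tilde r_i,\tilde r_{i+1}$.*

*Proof* Add the point $(x,y)$ to the data, and let $R^-$ and $R^+$ be the slopes on the two new cells. Then
$$R^--R_{i-1}=\frac{y-\tilde r_{i-1}(x)}{x-x_{i-1}},\qquad R^+-R^-=\frac{(x_i-x_{i-1})(\tilde r_i(x)-y)}{(x-x_{i-1})(x_i-x)},\qquad R_{i+1}-R^+=\frac{y-\tilde r_{i+1}(x)}{x_i-x}.$$
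So $S(x,y)$ is the number of sign changes for the enlarged data. Lemma 1(a) gives $\tilde f(x)\in Y(x)$, which proves (a). The same holds for every other admissible density.

Conversely, let $y\in Y(x)$ lie in the range of $T$. By Lemma 1(b) the polygon through the enlarged data is an admissible transformed density, and its value at $x$ is $y$. To obtain (b) it remains to show that $Y(x)$ is an interval containing $\tilde r_i(x)$. At $y=\tilde r_i(x)$ the count equals $S((d_j)_j)\le k$. When $y$ moves away from this value in either direction, the middle new term in (1) keeps its sign, and the outer ones can only pass from that sign to the opposite one. Hence the count cannot decrease along the way.

For (c), note that $S(x,y)$ depends only on the position of $y$ relative to the three lines. Their order can change inside the cell only at the crossing point of $\tilde r_{i-1}$ and $\tilde r_{i+1}$. □

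**Remark 2** At most seven positions of $y$ have to be tested in each part of a cell. If the sign changes to the left and to the right of each index are tabulated first, all bounds are found in $O(n)$ operations.

### 3.2 Finite Bounds

We call the $i$-th cell *enclosed* if on it
$$\min\{\tilde r_{i-1},\tilde r_i,\tilde r_{i+1}\}\le\tilde s\le\tilde f\le\tilde h\le\max\{\tilde r_{i-1},\tilde r_i,\tilde r_{i+1}\}.$$
On an enclosed cell we have
$$\tilde h(x)-\tilde s(x)\le|d_{i-1}|\,(x-x_{i-1})+|d_i|\,(x_i-x). \tag{3}$$

**Theorem 2** *Assume (C1).*

*(a) If $k\le1$ and (C2) holds, or if $k=0$ and $n\ge2$, then all cells are enclosed for every choice of construction points.*

*(b) Let $\tilde f\in C^1[a,b]$. If $k=v$, or if $k=v+1$ and (C2) holds, then all cells are enclosed as soon as the mesh is small enough.*

*(c) In the cases (a) and (b), if $\tilde f$ is Lipschitz continuous, then $n$ cells of equal length give $\rho=1+O(n^{-2})$.*

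*Proof* If $y$ lies above all the lines or below all of them, then the new terms in (1) alternate strictly. Three such terms give $S(x,y)\ge2$, and two give $S(x,y)\ge1$. This proves (a).

(b) Linear $\tilde f$ is covered by (a). Otherwise fix a decomposition into $v+1$ pieces. None of them is linear, because a linear piece of a $C^1$ function could be merged with its neighbours. Call $j$ a *witness* of a piece if $[x_{j-1},x_{j+1}]$ lies in that piece and $d_j\ne0$. Then $d_j>0$ for a convex piece and $d_j<0$ for a concave one.

In the interior of each piece choose four points with different values of $\tilde f'$. For a small mesh the cells containing these points lie in the piece and have different slopes. So each piece has at least three witnesses. After $d_{i-1}$ and $d_i$ are deleted, each piece still has one, and the remaining sequence has at least $v$ sign changes.

Now let $y$ lie above or below all the lines. If there are three new terms, Lemma 1(c) gives $S(x,y)\ge v+2>k$. There are only two new terms just when the cell is an end cell and (C2) is absent. Then $k=v$ and $S(x,y)\ge v+1$.

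(c) Let $L$ bound the Lipschitz constant and the absolute values of the end slopes. By Lemma 1(a) the sequence $(R_j)$ consists of at most $k+1$ monotone stretches, so $\sum_j|d_j|\le2(k+1)L$. Now (3) gives
$$\tilde h-\tilde s\le 2L\Delta,\qquad \int_a^b(\tilde h-\tilde s)\le2(k+1)L\Delta^2 .$$
Since $T^{-1}$ is Lipschitz continuous on a neighbourhood of $\tilde f([a,b])$, the claim follows. □

**Remark 3** Part (a) replaces Theorems 2 and 3 of [11]. It needs no differentiability, no derivative inside the interval and no classification of intervals. In part (b), suppose that $\tilde f$ is strictly convex or strictly concave on each piece. Then a mesh of one fifth of the shortest piece suffices, since each piece then contains five construction points.

### 3.3 Necessity of the Conditions

By a *generator* we mean any randomized algorithm that evaluates the transformed density or its derivatives at adaptively chosen points and then returns a point. We say that it *fails with margin $\varepsilon$* on a density if there is a set of probability at least $1-\varepsilon$ under that density such that, with probability at least $1-\varepsilon$, the generator returns a point outside this set.

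**Theorem 3** *Assume (C1) and fix a decomposition of $\tilde f$ into $v+1$ pieces. Let $\varepsilon>0$, and consider a generator that stops almost surely on $\tilde f$.*

*(a) If some piece is convex, the generator fails with margin $\varepsilon$ on a density whose transform lies in $\mathcal K_{v+2}$ and agrees with $\tilde f$ near $a$ and $b$.*

*(b) If the first piece is convex and the generator uses no slope or derivative at $a$, it fails with margin $\varepsilon$ on a density whose transform lies in $\mathcal K_{v+1}$. The same holds for the last piece and $b$.*

*(c) Let $k\ge v+2$. If $h$ and $s$ are valid for all densities with transform in $\mathcal K_k$ that share finitely many given values and derivatives with $f$, then $A_h=\infty$ or $A_s=0$.*

*Proof* (a) Choose $q$ such that the run on $\tilde f$ makes fewer than $q$ evaluations with probability at least $1-\varepsilon/2$. Take at least $2q/\varepsilon$ disjoint closed intervals in the interior of a convex piece. By averaging, one of them, $J=[l,r]$, contains an evaluation point or the output with probability at most $\varepsilon$.

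Let $y_0>\max\tilde f$ lie in the range of $T$, and let $0<\eta<|J|/4$. Put $g=\tilde f$ outside $J$. On $J$ let $g$ be the polygon with vertices
$$(l,\tilde f(l)),\quad(l+\eta,y_0),\quad(r-\eta,y_0),\quad(r,\tilde f(r)).$$
For small $\eta$ the corners at $l$ and $r$ are convex. Additional cuts at $l+\eta/2$ and $r-\eta/2$ show that $g\in\mathcal K_{v+2}$.

The mass of $T^{-1}\circ g$ on $J$ is at least $T^{-1}(y_0)|J|/2$. It can be made arbitrarily large, while the mass outside $J$ stays fixed. With the same random numbers, the runs on $g$ and on $\tilde f$ coincide unless $J$ is hit. This proves (a).

(b) The probability that an evaluation point or the output lies in $(a,r]$ tends to $0$ as $r\downarrow a$. Use the same polygon with $l=a$. Only the cut at $r-\eta/2$ is needed, so $g\in\mathcal K_{v+1}$.

(c) If there is a convex piece, the polygon from (a) can be centred at any interior point of it that is not an evaluation point. So $h=\infty$ at all such points. Otherwise $\tilde f$ is concave, and the same construction with a downward spike gives $s=0$ at all interior points other than evaluation points. □

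Table 1 summarizes Theorems 2 and 3.

**Table 1** Effect of the excess $k-v$ for $\tilde f\in C^1[a,b]$

| $k-v$ | Derivatives used | Guaranteed $\rho$ |
|---|---|---|
| $0$ | none | tends to $1$ |
| $1$ | at $a$ and $b$ (indispensable at a convex end) | tends to $1$ |
| $\ge2$ | any finite number | infinite |

## 4 The Algorithm

Let $w(x)=(T^{-1})'(\tilde f(x))$, which can be computed from the value $\tilde f(x)$. For $T=\log$ we have $w=f$. Algorithm 1 uses a coarse grid to decide where construction points are needed.

**Algorithm 1**

*Input:* $\tilde f$ on $[a,b]$; bound $k$; optionally the end slopes; $\rho_{\max}>1$; initial budget $N\ge100$.
*Output:* Random variate $X$ with density proportional to $f$.

*Setup*

1. Set $M=\lfloor N^{1/2}\rfloor$, $m=\lceil N^{2/5}\rceil$ and $N'=N-3-M(m+1)$.
2. Cut $[a,b]$ into *blocks* $J_1,\dots,J_M$ of equal length $H$ and evaluate $\tilde f$ at their ends. Let $Q_j$ be the secant slope on $J_j$, and $w_j$ the value of $w$ at its left end.
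3. Set $\gamma_1=\gamma_M=0$ and $\gamma_j=\bigl(w_j|Q_{j+1}-Q_{j-1}|/(2H)\bigr)^{1/3}$ for $1<j<M$.
4. Cut $J_j$ into $n_j=m+\lceil N'\gamma_j/\sum_l\gamma_l\rceil$ equal cells, where $0/0=0$. Evaluate $\tilde f$ at the new points.
5. Compute $\tilde h$ and $\tilde s$ from (2), and the areas $A_h$ and $A_s$.
6. If $A_h/A_s>\rho_{\max}$, double $N$ and go to Step 1.

*Generation*

7. Draw $X$ with density proportional to $h$, and $U$ uniformly on $(0,1)$.
8. If $Uh(X)\le s(X)$, or else if $Uh(X)\le f(X)$, return $X$. Otherwise go to Step 7.

One pass through Steps 1–5 uses at most $M(m+1)+N'+3=N$ evaluations, including two end slopes. By Theorem 1 the output is exact whenever the setup stops. Thus a bound $k$ that is too large can prevent termination, but it cannot produce a wrong distribution. The mesh tends to $0$ as $N$ grows, so by (3) the setup stops for Lipschitz continuous $\tilde f$ in all cases of Theorem 2.

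### 4.1 Performance

For $\tilde f\in C^2[a,b]$ put
$$\Gamma=\int_a^b\bigl(w\,|\tilde f''|\bigr)^{1/3}dx,\qquad C=\frac{\Gamma^3}{4\int_a^bf\,dx}.$$

**Theorem 4** *Assume (C1) and $\tilde f\in C^2[a,b]$. Let $k=v$, or let $k=v+1$ and the end slopes be given. End slopes, if used, are $\tilde f'(a)$ and $\tilde f'(b)$. Then one pass of Algorithm 1 with budget $N$ yields*
$$\rho\le1+\frac{C+o(1)}{N^2}\qquad(N\to\infty).$$

*Proof* The mesh satisfies $\Delta\le H/m=O(N^{-9/10})$. So for large $N$ all cells are enclosed. If $\tilde f$ is linear, then $\rho=1$. Otherwise we may also assume that every piece has three witnesses, as in the proof of Theorem 2.

We have $d_j=O(\Delta)$, and (3) gives $\tilde h-\tilde s=O(\Delta^2)$ uniformly. Hence $A_s\to\int f$. By the mean value theorem,
$$h-s=(1+o(1))\,w_j\,(\tilde h-\tilde s)\quad\text{on }J_j,$$
uniformly in $j$.

*Negligible parts.* Call $J_j$ *regular* if $1<j<M$ and $J_{j-1}\cup J_j\cup J_{j+1}$ lies in one piece. At most $3v+2$ blocks are not regular. They contribute $O(H\Delta^2)=O(N^{-23/10})$ to $A_h-A_s$.

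We also set aside the first and last cell of each block, and the cells adjacent to the first or last witness of a piece. These $O(M)$ cells contribute $O(M\Delta^3)=O(N^{-11/5})$. Both amounts are $o(N^{-2})$.

*One cell.* Let $[x_{i-1},x_i]$ be a remaining cell in a regular block $J_j$. Its length is $\ell_j=H/n_j$. By symmetry we may assume that its piece is concave. If $d_{i-1}=d_i=0$, then $\tilde h=\tilde s$ on the cell by (3).

Otherwise this piece has a witness smaller than $i-1$ and a witness larger than $i$. If any of the three new terms in (1) were positive, it would stand between two negative terms. Together with one witness of each other piece this would give $S(x,y)\ge v+2>k$. Therefore
$$\tilde r_i\le\tilde s\le\tilde h\le\min\{\tilde r_{i-1},\tilde r_{i+1}\}.$$
The area of this triangle is
$$\frac{\ell_j^2}{2}\,\frac{|d_{i-1}|\,|d_i|}{|d_{i-1}|+|d_i|}\le\frac{\ell_j^2}{8}\bigl(|d_{i-1}|+|d_i|\bigr).$$

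*One block.* The differences at the interior points of $J_j$ do not change sign, so the sum of their absolute values telescopes and is at most $\int_{J_j}|\tilde f''|$. Put $\mu_j=w_jH^{-1}\int_{J_j}|\tilde f''|$. The remaining cells of $J_j$ then contribute at most $(1+o(1))\,\ell_j^2H\mu_j/4$.

Since $\tilde f'$ is monotone on $J_{j-1}\cup J_j\cup J_{j+1}$, we have $\int_{J_j}|\tilde f''|\le|Q_{j+1}-Q_{j-1}|$, that is,
$$\mu_j\le2\gamma_j^3. \tag{4}$$
In particular, regular blocks with $\gamma_j=0$ add nothing to this bound. For the others, $\ell_j\le H\sum_l\gamma_l/(N'\gamma_j)$. As $N'/N\to1$, we obtain
$$N^2(A_h-A_s)\le\frac{1+o(1)}4\Bigl(\sum_lH\gamma_l\Bigr)^2\,{\sum_j}^{*}H\frac{\mu_j}{\gamma_j^2}+o(1), \tag{5}$$
where the starred sum runs over the regular blocks with $\gamma_j>0$.

*The limit.* Let $\varphi=(w|\tilde f''|)^{1/3}$. The quotient $(Q_{j+1}-Q_{j-1})/(2H)$ is a weighted mean of $\tilde f''$ over three blocks. Hence the step function with values $\gamma_j$ is uniformly bounded and converges to $\varphi$ on $(a,b)$.

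Consider the step function with values $\mu_j/\gamma_j^2$ on the starred blocks and $0$ elsewhere. By (4) it is at most $2\gamma_j$. So it is uniformly bounded and tends to $0$ where $\varphi=0$. At interior points with $\varphi>0$ it tends to $\varphi^3/\varphi^2=\varphi$. By dominated convergence both sums in (5) tend to $\Gamma$. Division by $A_s$ completes the proof. □

### 4.2 Optimality

We now allow every evaluation to return either the value of $\tilde f$ at a point or all its existing derivatives at a point. The points may be chosen in any way. We also disclose the inflection points.

**Theorem 5** *Assume (C1) and $\tilde f\in C^2[a,b]$, and let at most $N$ evaluations be given. Suppose that $h$ and $s$ are valid for every density whose transform has the same convex and concave pieces as $\tilde f$ and gives the same results in these evaluations. Then*
$$\rho\ge1+\frac{C-o(1)}{N^2},$$
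*where the term $o(1)$ does not depend on the evaluation points. If value and derivative are both evaluated at every point used, then $C$ can be replaced by $2C$.*

*Proof* Let $J\subset(a,b)$ be a compact interval on which $\tilde f''$ has no zero, and let $0<\kappa<\min_J|\tilde f''|$. We treat the case $\tilde f''<0$. In the other case all perturbations below change sign and the roles of hat and squeeze are exchanged.

We take $J$ so short that all numbers within $\kappa|J|^2/2$ of $\tilde f(J)$ lie in the range of $T$. Let $\omega$ be the minimum of $(T^{-1})'$ over these numbers, and let $N_J$ be the number of evaluations in the interior of $J$. We claim that
$$\int_J(h-s)\ge\frac{\omega\kappa|J|^3}{4(N_J+2)^2}. \tag{6}$$

*Sites and gaps.* Fix a small $\eta>0$. To each evaluation point $z$ in the interior of $J$ we assign a *site*:

- $\{z\}$, of type V, if only the value is evaluated;
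- $[z-\eta,z+\eta]$, of type D, if only derivatives are evaluated;
- $[z-\eta,z+\eta]$, of type B, if both are evaluated.

The two intervals of length $\eta$ at the ends of $J$ are further sites of type B. The open intervals between consecutive sites are called *gaps*.

Call a continuous function $e$ *admissible* if it has the following properties:

- it vanishes outside $J$ and on all sites of types V and B;
- it is constant on each site of type D;
- $|e|\le\kappa|J|^2/2$, and $e(x)-\kappa x^2/2$ is concave.

Then $\tilde f+e$ has the same pieces as $\tilde f$ and gives the same results in all evaluations. Hence $s\le T^{-1}(\tilde f+e)\le h$.

*Weights.* Each site assigns a weight $\theta$ to each adjacent gap. The weight is given in Table 2, where $\ell$ is the length of that gap and $\ell_-$ is the length of the gap on the other side of the site. A site of type V or D hands out total weight $1$, an inner site of type B hands out $2$, and each end site hands out $1$. So all weights add up to at most $N_J+2$.

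*Two perturbations.* Fix a gap of length $\ell$, and let $t\in[0,\ell]$ be the distance from its left end. Let $\theta$ and $\theta'$ be the weights it receives from the left and from the right, and put
$$\Theta=\theta+\theta',\qquad t^*=\frac{\ell\theta}{\Theta},\qquad Z=\frac{\kappa\ell^2}{2\Theta}.$$
The function $e_0$ that equals $-\frac\kappa2t(\ell-t)$ on the gap and $0$ elsewhere is admissible. We define $e_1$ to the left of $t^*$ by Table 2, according to the type of the left site. To the right of $t^*$ we use the mirror image of these rules, with the right site.

**Table 2** Weights and the perturbation $e_1$. Here $E=\kappa\ell_-^2t^*/(2\ell)$, and $u$ is the distance from the left end of the preceding gap

| Site | $\theta$ | $e_1$ for $0\le t\le t^*$ | $e_1$ further left |
|---|---|---|---|
| V | $\ell/(\ell+\ell_-)$ | $\frac\kappa2t(t+\ell_-)$ | same formula on the preceding gap, then $0$ |
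| D | $\ell^2/(\ell^2+\ell_-^2)$ | $E+\frac\kappa2t^2$ | $\min\{E,\frac\kappa2u^2\}$ on the site and the preceding gap, then $0$ |
| B | $1$ | $\frac\kappa2t^2$ | $0$ |

In each row $e_1-e_0$ is linear and increasing on $[0,t^*]$ and nonnegative at $t=0$. At $t^*$ it takes the value $\kappa\ell t^*/(2\theta)=Z$. The mirror image takes the same value there, since $\ell-t^*=\ell\theta'/\Theta$. Thus $e_1$ is continuous and has a concave corner at $t^*$. All other corners are concave as well, and between corners $e_1''\in\{0,\kappa\}$.

In row D we have $E\le\kappa\ell_-^2/2$, so $e_1$ is constant on the site. Finally, $Z\le\kappa\ell^2/(2\theta)\le\kappa|J|^2/2$, and the continuations in Table 2 obey the same bound in absolute value. Hence $e_1$ is admissible.

On the gap we therefore have $h-s\ge\omega(e_1-e_0)$, and $e_1-e_0$ lies above a triangle with base $\ell$ and height $Z$. This gives
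$$\int_{\text{gap}}(h-s)\ge\frac{\omega\kappa\ell^3}{4\Theta}.$$

*Summation.* Let $G\le N_J+1$ be the number of gaps. Hölder's inequality gives
$$\Bigl(\sum\ell\Bigr)^3\le\Bigl(\sum\frac{\ell^3}{\Theta}\Bigr)\Bigl(\sum\Theta\Bigr)\,G\le(N_J+2)^2\sum\frac{\ell^3}{\Theta}.$$
Letting $\eta\to0$ proves (6). If all sites are of type B, then $G\le(N_J+2)/2$, and the right-hand side of (6) can be doubled.

Now take $p$ disjoint intervals $J$ of this kind, with constants $\omega_J$ and $\kappa_J$. Since $\sum_JN_J\le N$, Hölder's inequality and (6) yield
$$A_h-A_s\ge\frac{\bigl(\sum_J(\omega_J\kappa_J)^{1/3}|J|\bigr)^3}{4(N+2p)^2}.$$
The intervals can be chosen, independently of $N$ and of the evaluation points, so that the sum is arbitrarily close to $\Gamma$. As $A_s\le\int f$, both assertions follow. □

**Remark 4** Theorems 4 and 5 together give $N^2(\rho-1)\to C$ for a pass of Algorithm 1. The bounds in [3, 8, 11] are built from a value and a derivative at every construction point. If $C>0$, they therefore need asymptotically at least $\sqrt2$ times as many evaluations for the same $\rho$, even when the evaluations that only classify intervals are not counted. Theorem 5 is a statement about hats and squeezes. It makes no claim about the cost of generators that work in other ways.

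## 5 Applications

The following examples show what has to be supplied in practice. We do not report timings.

### 5.1 Distributions with a Starting Partition

Every starting partition that is valid in [11] can be used with $k=1$ on each bounded interval, and the tails are treated as in Remark 1. The derivative is then needed only at the breaking points. For the Generalized Hyperbolic distribution, the derivative of the Bessel function thus drops out of the refinement.

Two further examples from [11] need no interior breaking point when they are truncated and $T=\log$. The Generalized Inverse Gaussian density $x^{\lambda-1}e^{-(\chi/x+\psi x)/2}$ has $\tilde f''(x)=((1-\lambda)x-\chi)/x^3$, so $k=1$ is valid on every compact subinterval of $(0,\infty)$. The Watson marginal in dimension $d$ has the log-density $\beta x^2+\frac{d-3}2\log(1-x^2)$. Its second derivative is monotone on $[0,1)$, so $k=1$ is valid on every compact subinterval.

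### 5.2 A Distribution with Four Inflection Points

A normal observation $y$ with variance $\sigma^2$ and a Student prior with $\alpha$ degrees of freedom give the log-posterior
$$\tilde f(x)=-\frac{(x-y)^2}{2\sigma^2}-\frac{\alpha+1}2\log(\alpha+x^2),\qquad \tilde f''(x)=-\frac1{\sigma^2}+(\alpha+1)\frac{x^2-\alpha}{(x^2+\alpha)^2}.$$
As a function of $x^2$, the last fraction increases to its maximum $1/(8\alpha)$ and then decreases, and it is less than $1/x^2$. So for every $y$ there are four inflection points if $\sigma^2(\alpha+1)>8\alpha$, and none otherwise. All of them satisfy $x^2<\sigma^2(\alpha+1)$. On any compact interval containing this region, Algorithm 1 runs with $k=4$ or $k=0$, without a partition and without any derivative.

## 6 Conclusions

For a positive, continuously differentiable density on a bounded interval, transformed density rejection needs only function values and the number of inflection points. This number may be overestimated by one if the two end slopes are supplied, and a larger excess admits no guaranteed finite $\rho$. In particular, the setting of Hörmann and Leydold requires derivatives only at the points of the starting partition. For twice continuously differentiable densities the resulting hat and squeeze attain the best possible constant in $\rho-1\sim CN^{-2}$. Neither further derivatives nor the positions of the inflection points can improve it.
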